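# HOW MAXIMUM ENTROPY EXTENDS TO A PROBABILISTIC MERGING OPERATOR THAT IGNORES IRRELEVANT INFORMATION

Claude

*Autonomous unpublished manuscript*

A main reason for representing one convex set of probability functions by its maximum entropy point is that this choice ignores irrelevant information. We show that, for several conflicting sets, this property fails for every operator in Adamčík's Rényi spectrum and, under mild regularity assumptions, for every operator that minimises a sum of divergences obeying the data processing inequality. We then construct a merging operator that has the property. It is defined for weighted closed convex sets on a finite space, each containing a strictly positive probability function, and it also satisfies the consistency, agreement, renaming and locality principles. For such sets given by linear equations, it is the only operator that satisfies consistency, agreement, irrelevant information and four further principles, one of which ties merging to maximum entropy inference. This characterisation assumes neither a divergence nor a pooling rule.

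*Keywords:* probabilistic merging, maximum entropy, irrelevant information principle, Kullback–Leibler divergence, information geometry

*Classification:* 68T37, 94A17, 52A41

## 1. INTRODUCTION

Uncertain reasoning asks which probability function should be adopted when the available knowledge only confines it to a set. For one agent with linear knowledge there is a well known answer: short lists of principles force the point of maximum Shannon entropy [8, 14, 17]. For several agents who contradict each other, as the studies in a meta-analysis often do [3], many operators have been proposed, and Adamčík [4] describes the choice among them as unsettled. In this paper we approach that choice through the principle that irrelevant information should have no effect.

Let $X$ be a finite nonempty set of outcomes and $\mathbb D(X)$ the closed simplex of probability functions on $X$. We call $v\in\mathbb D(X)$ *positive* if $v(x)>0$ for all $x$. We write $\langle f,v\rangle=\sum_x f(x)v(x)$ and
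$$H(v)=-\sum_x v(x)\log v(x),\qquad \mathrm{KL}(w\|v)=\sum_x w(x)\log\frac{w(x)}{v(x)}.$$
The point of maximum entropy in a nonempty closed convex set $W$ is denoted by $\mathrm{ME}(W)$.

A *knowledge base* is a closed convex set $W\subseteq\mathbb D(X)$ that contains a positive point. It is *linear* if it is the intersection of $\mathbb D(X)$ with an affine subspace. A *college* is a formal sum $\mu=\sum_{i=1}^n\lambda_i[W_i]$ of knowledge bases on the same $X$, with real weights $\lambda_i>0$. Terms may be reordered, equal terms may be collected, and $[p]$ abbreviates $[\{p\}]$. A *merging operator* $\Delta$ assigns to every college, on every $X$, a nonempty closed convex set $\Delta(\mu)\subseteq\mathbb D(X)$ that is unchanged when all weights are multiplied by one constant.

The operators in [4] have the form
$$\Theta^D(\mu)=\arg\min_{v\in\mathbb D(X)}\ \sum_{i=1}^n\lambda_i\min_{w\in W_i}D(w\|v). \tag{1}$$
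The choice $D=\mathrm{KL}$ gives the linear entropy operator, and $D(w\|v)=\mathrm{KL}(v\|w)$ gives the social entropy operator [6, 18]. The Rényi spectrum of [4] uses
$$D_r(w\|v)=\sum_x\big[w(x)^r-v(x)^r-r(w(x)-v(x))v(x)^{r-1}\big],\qquad 1<r\le2.$$

To state the principles we need two ways of combining knowledge. For $K\subseteq\mathbb D(X)$ and $L\subseteq\mathbb D(Y)$, put
$$K\wedge L=\{w\in\mathbb D(X\times Y):\ w_X\in K,\ w_Y\in L\},$$
where $w_X,w_Y$ are the marginals. Thus $\{p\}\wedge\{q\}$ consists of all couplings of $p$ and $q$, among them the product $p\otimes q$. For $K,L$ on disjoint sets $A,B$ and $0<c<1$, put
$$K\oplus_cL=\{cp+(1-c)q:\ p\in K,\ q\in L\}\subseteq\mathbb D(A\cup B).$$

- **Consistency.** If $\bigcap_iW_i\ne\emptyset$, then $\Delta(\sum_i\lambda_i[W_i])=\bigcap_iW_i$.
- **Agreement.** If $\Delta(\mu)\cap\Delta(\nu)\ne\emptyset$, then $\Delta(\mu+\nu)=\Delta(\mu)\cap\Delta(\nu)$.
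- **Irrelevant Information.** The $X$-marginals of the points of $\Delta(\sum_i\lambda_i[K_i\wedge L_i])$ form the set $\Delta(\sum_i\lambda_i[K_i])$, and the $Y$-marginals form $\Delta(\sum_i\lambda_i[L_i])$.
- **Renaming.** $\Delta$ commutes with bijections between outcome sets.
- **Locality.** Every $v\in\Delta(\sum_i\lambda_i[K_i\oplus_{c_i}L_i])$ has $0<v(A)<1$, and the conditionals $v(\cdot\,|A)$ form the set $\Delta(\sum_i\lambda_i[K_i])$.

The first two were adapted in [6] from propositional merging [11]. The others are set-valued forms of principles studied in [5, 14, 18]. Taking every $L_i=\mathbb D(Y)$ shows that our form of Irrelevant Information includes language invariance.

Irrelevant Information is the difficult one. Adamčík and Wilmers [5] single it out as a principle that the social entropy process fails, and they investigate a modified version. It can be met by replacing each $W_i$ with $\mathrm{ME}(W_i)$ and then averaging, but procedures of that kind violate Consistency [2]. We know of no earlier operator that has been shown to satisfy all five principles.

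Our construction judges each agent only on the quantities about which that agent has knowledge. A *subject* is a linear subspace $N\subseteq\mathbb R^X$ containing the constants. The *$N$-fibre* of $v$ and its maximum entropy point are
$$W_N(v)=\{z\in\mathbb D(X):\ \langle f,z\rangle=\langle f,v\rangle\text{ for all }f\in N\},\qquad v^N=\mathrm{ME}(W_N(v)).$$
For every knowledge base $W$ there is a smallest subject $N(W)$ such that $W$ is a union of $N(W)$-fibres (Lemma 3.2). If $W$ is given by equations $\langle f_k,w\rangle=c_k$, then $N(W)$ is spanned by the $f_k$ and the constants.

Let $W^\circ$ be the set of positive $w\in W$ with $\log w\in N(W)$, and define
$$\Lambda_W(\theta)=\sup_{w\in W^\circ}\log\langle e^\theta,w\rangle,\qquad \rho_W(v)=\sup_{\theta\in N(W)}\big\{\langle\theta,v\rangle-\Lambda_W(\theta)\big\}, \tag{2}$$
$$\Theta^{\mathrm C}(\mu)=\arg\min_{v\in\mathbb D(X)}\Phi_\mu(v),\qquad \Phi_\mu=\sum_{i=1}^n\lambda_i\rho_{W_i}. \tag{3}$$
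For linear $W$ with subject $N$, we will see that
$$\rho_W(v)=\mathrm{KL}\big(v^N\,\|\,\mathrm{ME}(W)\big)=-\langle\log\mathrm{ME}(W),v\rangle-H(v^N). \tag{4}$$
This is Cramér's rate function for the quantities in $N$ under sampling from $\mathrm{ME}(W)$, so we call $\Theta^{\mathrm C}$ the *Cramér operator*.

**Theorem 1.1.** On colleges of closed convex sets that each contain a positive point, $\Theta^{\mathrm C}$ is a merging operator satisfying Consistency, Agreement, Irrelevant Information, Renaming and Locality. It agrees with the social entropy operator whenever all the sets consist of positive points only. The inference process $S=\mathrm{ME}\circ\Theta^{\mathrm C}$ is maximum entropy for one agent, and
$$S\Big(\sum_i\lambda_i[K_i\wedge L_i]\Big)=S\Big(\sum_i\lambda_i[K_i]\Big)\otimes S\Big(\sum_i\lambda_i[L_i]\Big).$$

The single-agent characterisations in [8, 14] concern linear knowledge, and for such knowledge we can also prove uniqueness. Write $N(\mu)=\sum_iN(W_i)$ for the joint subject of a college, and consider four more principles for colleges of linear knowledge bases.

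- **Disagreement.** If a positive $v$ lies in both $\Delta(\mu)$ and $\Delta(\mu+\nu)$, then $v\in\Delta(\nu)$.
- **Continuity.** For fixed subjects $N_1,\dots,N_n$, the relation $v\in\Delta(\sum_i\lambda_i[W_{N_i}(p_i)])$ is preserved under limits of $(v,\lambda_1,\dots,\lambda_n,p_1,\dots,p_n)$ in which every $p_i$ stays positive and some weight stays nonzero. Terms of weight zero are omitted.
- **Subject.** $\Delta(\mu)$ is an $N(\mu)$-fibre.
- **Obstinacy.** $\mathrm{ME}(\Delta(\mu))$ does not change if some members $W_i$ with $N(W_i)=N(\mu)$ are replaced by $\{\mathrm{ME}(W_i)\}$.

The first two are versions of principles in [6] and [14]. The last two are introduced here. Subject says that the college assigns values to the quantities its members reported on, and asserts nothing else. Obstinacy is a restricted form of the principle of that name in [14], by which adopting one's own conclusions as knowledge changes nothing. Unrestricted, it would let one agent's guesses compete with another's knowledge. We impose it only on agents whose subject covers everything that anyone has reported on.

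**Theorem 1.2.** On colleges of linear knowledge bases (each containing a positive point, with real weights, on all finite outcome sets), exactly one merging operator satisfies Consistency, Agreement, Irrelevant Information, Disagreement, Continuity, Subject and Obstinacy. It is $\Theta^{\mathrm C}$.

Entropy enters these principles only as the accepted inference rule for a single set. Minimisation, the Kullback–Leibler divergence and geometric pooling are all consequences. Remark 5.1 shows that neither Irrelevant Information nor Obstinacy can be omitted.

Our last theorem shows why the usual operators cannot serve and why a positivity assumption is needed. Call a divergence $D$, defined on all finite outcome sets with values in $[0,\infty]$, *monotone* if it is lower semicontinuous, is finite on positive pairs, vanishes exactly on equal pairs, and does not increase when one map of outcome sets is applied to both arguments. Examples are KL and the Rényi divergences of all positive orders [9], with the arguments in either order.

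**Theorem 1.3.**

1. For every monotone divergence $D$, the rule $\Theta^D$ violates Irrelevant Information on some college of linear knowledge bases.
2. The same holds for $\Theta^{D_r}$, for every $1<r\le2$.
3. If nonempty linear sets without positive points are also admitted as knowledge bases, then no merging operator satisfies Consistency, Renaming and Irrelevant Information.

The ingredients of (4) are classical, and related programmes occur elsewhere. Projecting reported probabilities onto coherent ones is studied in [10, 13, 15]. For linear knowledge, (3) has the form of the Bregman projection that removes arbitrage from a sum of prediction markets [12], applied to the exponential family markets of [1]. What we claim as new is the extension (2) to convex knowledge and the three theorems. In the proof of Theorem 1.2, the passage from Agreement to an additive representation is in the spirit of Young [19], and the use of product spaces is in the spirit of [14, 17].

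For nonlinear knowledge we claim only Theorem 1.1, and we leave a characterisation on that larger domain open. The proofs are preceded by two examples and three lemmas.

## 2. EXAMPLES

**Example 2.1.** Three equally weighted studies concern two binary attributes $a$ and $b$. The first reports $P(a)=P(b)=0.8$, the second $P(a)=0.2$, and the third $P(b)=0.2$. None says how $a$ and $b$ are related.

If the reports about $b$ are discarded, $\Theta^{\mathrm{KL}}$ gives $P(a)=0.5$. If they are kept, the bound (13) below, which is attained, shows that it gives $P(a)=P(b)=0.4$. It even concludes that $a$ and $b$ are equivalent. Indeed, equality in (13) requires the first study's optimal point $w$ to satisfy $w=2v$ on each of $a$ and $b$, and $w=v/3$ on each of their negations. Hence $v$ vanishes wherever $a$ and $b$ differ.

The Cramér operator returns the set $\{P(a)=P(b)=0.5\}$. The verdict on $a$ is unaffected by the reports on $b$, and the association between them is left open.

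**Example 2.2.** Two equally weighted studies report that a score with values $0,1,2$ has mean $1$ and $12/7$, respectively. Their maximum entropy points are $(1,1,1)/3$ and $(1,4,16)/21$, with normalised geometric mean $(1,2,4)/7$. By (4), the Cramér operator returns all probability functions with mean $10/7$.

## 3. AUXILIARY RESULTS

We use basic convex analysis [16] and Gibbs' inequality: for positive $w$,
$$\langle\theta,z\rangle-\log\langle e^\theta,w\rangle\le \mathrm{KL}(z\|w), \tag{5}$$
with equality when $z$ is proportional to $we^\theta$. The first lemma is the standard mean value parametrisation of a finite exponential family [7].

**Lemma 3.1.** If $W_N(v)$ contains a positive point, then $v^N$ is its unique positive point whose logarithm lies in $N$. The map $v\mapsto v^N$ is continuous on positive points.

Functions on $X$ or $Y$ will also be regarded as functions on $X\times Y$.

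**Lemma 3.2.** The subject $N(W)$ exists for every knowledge base $W$, and $W^\circ\neq\emptyset$. Moreover:

1. The linear knowledge bases with subject $N$ are exactly the $N$-fibres of positive points.
2. $N(K\wedge L)=N(K)+N(L)$ and $(K\wedge L)^\circ=\{p\otimes q:\ p\in K^\circ,\ q\in L^\circ\}$.
3. $N(K\oplus_cL)=\{\theta:\ \theta|_A\in N(K),\ \theta|_B\in N(L)\}$ and $(K\oplus_cL)^\circ=K^\circ\oplus_cL^\circ$.

*Proof.* Call $\delta\in\mathbb R^X$ *free* for $W$ if, for every positive $w\in W$, we have $w+t\delta\in W$ for all $t$ near $0$. Free vectors have sum zero, and by convexity they form a linear space $U$. We claim that $N(W)=U^\perp$.

If $W$ is a union of $N$-fibres, then $N^\perp\subseteq U$, so $U^\perp\subseteq N$. Conversely, let $w\in W$, $\delta\in U$ and $w+\delta\in\mathbb D(X)$. Choose a positive $w_0\in W$ and $0<s<1$. The segment from $(1-s)w+sw_0$ to $(1-s)(w+\delta)+sw_0$ consists of positive points. Its intersection with $W$ is nonempty, closed and relatively open, so it is the whole segment. Letting $s\to0$ gives $w+\delta\in W$. Thus $W$ is a union of $U^\perp$-fibres, and the claim follows. By Lemma 3.1, $w_0^{N(W)}\in W^\circ$.

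Part 1 holds because the free vectors of the $N$-fibre of a positive point form $N^\perp$.

For Part 2, $\delta$ is free for $K\wedge L$ if and only if $\delta_X$ and $\delta_Y$ are free for $K$ and $L$. Sufficiency holds because positive points have positive marginals. Necessity follows by testing at the positive points $p\otimes q$. This gives the subject. A positive point has its logarithm in $N(K)+N(L)$ exactly when it is a product of points with logarithms in $N(K)$ and $N(L)$.

For Part 3, a vector is free exactly when its restrictions to $A$ and $B$ are free for $K$ and $L$. Both assertions follow. □

**Lemma 3.3.** For every knowledge base $W$, the function $\rho_W$ is nonnegative, bounded, convex and lower semicontinuous on $\mathbb D(X)$, and its zero set is $W$. Moreover:

1. $\rho_{K\wedge L}(v)=\rho_K(v_X)+\rho_L(v_Y)$ for every $v\in\mathbb D(X\times Y)$.
2. With $s=v(A)$, and omitting terms with coefficient zero,
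$$\rho_{K\oplus_cL}(v)=\mathrm{KL}\big((s,1-s)\,\|\,(c,1-c)\big)+s\,\rho_K(v(\cdot|A))+(1-s)\,\rho_L(v(\cdot|B)).$$
3. If $W$ has only positive points, then $\rho_W(v)=\min_{w\in W}\mathrm{KL}(v\|w)$.
4. If $W$ is linear with subject $N$, then (4) holds. At positive $v$, the function $\rho_W$ is differentiable along the simplex, with gradient $\log(v^N/\mathrm{ME}(W))$ up to an additive constant.

*Proof.* Put $N=N(W)$. As a supremum of affine functions, one of which is zero, $\rho_W$ is convex, lower semicontinuous and nonnegative. By (5), it is bounded by $\mathrm{KL}(\cdot\|w)$ for any $w\in W^\circ$.

If $v\in W$ is positive, then $v^N\in W^\circ$. Jensen's inequality gives $\langle\theta,v\rangle=\langle\theta,v^N\rangle\le\Lambda_W(\theta)$ for $\theta\in N$, so $\rho_W(v)=0$. Positive points are dense in $W$, so $\rho_W$ vanishes on $W$ by lower semicontinuity.

Let $v\notin W$. Since $W$ is a compact convex union of $N$-fibres, there are $f\in N$ with $|f|\le1$ and $\gamma>0$ such that $\langle f,v\rangle\ge\langle f,w\rangle+\gamma$ for all $w\in W$. For $0<t\le1$ we have $\log\langle e^{tf},w\rangle\le t\langle f,w\rangle+t^2$. Hence $\rho_W(v)\ge t\gamma-t^2>0$ for small $t$.

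*Part 1.* By Lemma 3.2, $\Lambda_{K\wedge L}(a+b)=\Lambda_K(a)+\Lambda_L(b)$ for $a\in N(K)$ and $b\in N(L)$. The supremum in (2) therefore splits.

*Part 2.* Each $\theta\in N(K\oplus_cL)$ can be written as $a+\alpha$ on $A$ and $b+\beta$ on $B$, where $\alpha,\beta\in\mathbb R$, $a\in N(K)$, $b\in N(L)$ and $\Lambda_K(a)=\Lambda_L(b)=0$. By Lemma 3.2, the expression to be maximised is
$$s\langle a,v(\cdot|A)\rangle+(1-s)\langle b,v(\cdot|B)\rangle+\big[s\alpha+(1-s)\beta-\log(ce^\alpha+(1-c)e^\beta)\big].$$
Take the suprema over $a$, $b$ and $(\alpha,\beta)$ separately.

*Part 3.* If $N\ne\mathbb R^X$, every $N$-fibre meets the boundary of the simplex. So here $N=\mathbb R^X$ and $W^\circ=W$. The function $v\mapsto\min_{w\in W}\mathrm{KL}(v\|w)$ is convex and continuous on $\mathbb D(X)$, and by (5) its convex conjugate is $\Lambda_W$. It therefore equals its biconjugate $\rho_W$.

*Part 4.* Here $W^\circ=\{w^*\}$, where $w^*=\mathrm{ME}(W)$. For positive $v$, apply (5) with $z=v^N$. It shows that the supremum in (2) equals $\mathrm{KL}(v^N\|w^*)$ and is attained at $\log(v^N/w^*)\in N$. This maximiser is a subgradient of $\rho_W$ that depends continuously on $v$, so it is the gradient. The second equality in (4) holds for all $v$, because $\log w^*\in N$.

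Finally, $H(v^N)$ is the maximum of $H$ over $W_N(v)$, so it is concave and upper semicontinuous in $v$. Both sides of (4) are thus lower semicontinuous convex functions. They agree at positive points, and hence everywhere, by taking limits along segments. □

## 4. PROOF OF THEOREM 1.1

By Lemma 3.3, $\Phi_\mu$ is a finite, convex, lower semicontinuous function on a compact convex set. Its minimisers therefore form a nonempty closed convex set.

Consistency holds because $\Phi_\mu\ge0$ has zero set $\bigcap_iW_i$. Agreement holds because $\Phi_{\mu+\nu}=\Phi_\mu+\Phi_\nu$: when two functions have a common minimiser, the minimisers of their sum are exactly the common ones. Renaming is immediate from (2). The statement about the social entropy operator is Part 3 of Lemma 3.3.

Put $\kappa=\sum_i\lambda_i[K_i]$ and $\nu=\sum_i\lambda_i[L_i]$. By Part 1 of Lemma 3.3, the objective for $\sum_i\lambda_i[K_i\wedge L_i]$ is $\Phi_\kappa(v_X)+\Phi_\nu(v_Y)$. Every pair of marginals occurs, so the merged set is $\Theta^{\mathrm C}(\kappa)\wedge\Theta^{\mathrm C}(\nu)$. This proves Irrelevant Information. It also gives the formula for $S$, since $H(v)\le H(v_X)+H(v_Y)$, with equality exactly for products.

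By Part 2 of Lemma 3.3, the objective for $\sum_i\lambda_i[K_i\oplus_{c_i}L_i]$ is
$$\sum_i\lambda_i\,\mathrm{KL}\big((s,1-s)\,\|\,(c_i,1-c_i)\big)+s\,\Phi_\kappa(v(\cdot|A))+(1-s)\,\Phi_\nu(v(\cdot|B)).$$
Minimising over the two conditionals leaves a strictly convex function of $s$ whose derivative tends to $-\infty$ at $0$ and to $+\infty$ at $1$. The optimal $s$ therefore lies in $(0,1)$, and the optimal conditionals range over $\Theta^{\mathrm C}(\kappa)\times\Theta^{\mathrm C}(\nu)$. This proves Locality. □

## 5. PROOF OF THEOREM 1.2

All knowledge bases in this section are linear. We write $\overline N$ for the image of a subject $N$ in $\mathbb R^X/\text{constants}$, and read identities between logarithms of probability functions in this quotient. Each element of the quotient is the logarithm of exactly one positive point. For positive $v$, put
$$\theta(W,v)=\log\frac{\mathrm{ME}(W)}{v^{N(W)}}\in\overline{N(W)}.$$

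### The Cramér operator satisfies the principles

Theorem 1.1 covers the first three. By convexity and Part 4 of Lemma 3.3, a positive $v$ satisfies
$$v\in\Theta^{\mathrm C}(\mu)\iff\sum_i\lambda_i\,\theta(W_i,v)=0. \tag{6}$$
This gives Disagreement. Under the limits allowed in Continuity, (4) and Lemma 3.1 show that the objectives converge uniformly. The limit objective is lower semicontinuous, so a limit of minimisers is a minimiser.

Let $N=N(\mu)$. By (4), $\Phi_\mu$ is constant on $N$-fibres. Suppose that $v,v'$ lie in different $N$-fibres, and let $z$ be their midpoint. Then $v^M\ne v'^M$ for some $M=N(W_i)$, and
$$H(z^M)\ge H\big(\tfrac12v^M+\tfrac12v'^M\big)>\tfrac12H(v^M)+\tfrac12H(v'^M).$$
So $v$ and $v'$ cannot both minimise $\Phi_\mu$. This proves Subject.

By (4), a replacement as in Obstinacy adds to $\Phi_\mu(v)$ a positive multiple of $H(v^N)-H(v)$. This term is nonnegative and vanishes only when $v=v^N$. The only minimiser of the new objective is therefore $\mathrm{ME}(\Theta^{\mathrm C}(\mu))$, which proves Obstinacy.

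### No other operator does

Let $\Delta$ satisfy the principles, and now write $S=\mathrm{ME}\circ\Delta$. If $\mu$ contains a singleton, then $\Delta(\mu)=\{S(\mu)\}$ by Subject. By Continuity and compactness, this point depends continuously on the weights and reported values, as long as a singleton keeps positive weight.

For $\kappa=\sum_i\lambda_i[K_i]$ and $\nu=\sum_i\lambda_i[L_i]$, the set $\Delta(\sum_i\lambda_i[K_i\wedge L_i])$ is a fibre of $N(\kappa)+N(\nu)$. By Irrelevant Information, it must be the fibre $\Delta(\kappa)\wedge\Delta(\nu)$. Hence
$$S\Big(\sum_i\lambda_i[K_i\wedge L_i]\Big)=S(\kappa)\otimes S(\nu). \tag{7}$$

We first determine how $\Delta$ merges singletons. We then use singletons to measure the pull that any agent exerts at a point $v$, and show that this pull is $\theta(W,v)$.

**Step 1: singletons are pooled geometrically.** Fix weights with $\sum_i\lambda_i=1$. For a tuple $\mathbf p=(p_1,\dots,p_n)$ of positive points, put $P(\mathbf p)=S(\sum_i\lambda_i[p_i])$. We show that $P(\mathbf p)$ is positive and
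$$\log P(\mathbf p)=\sum_i\lambda_i\log p_i. \tag{8}$$
For $n=1$ this is Consistency, so let $n\ge2$.

Let $N_{\mathbf p}$ be spanned by the constants and the $\log p_i$. Then $p_i=\mathrm{ME}(W_{N_{\mathbf p}}(p_i))$. By Obstinacy and Subject, $P(\mathbf p)$ is the maximum entropy point of an $N_{\mathbf p}$-fibre. Also, the sets $\{p_i\}\wedge\{q_i\}$ have a common subject, and their maximum entropy points are $p_i\otimes q_i$. So Obstinacy and (7) give
$$P(\mathbf p\otimes\mathbf q)=P(\mathbf p)\otimes P(\mathbf q),\qquad\text{where }\mathbf p\otimes\mathbf q=(p_i\otimes q_i)_i.$$

Fix positive $q_1,\dots,q_n$ on a set $Y$ of $n+1$ outcomes, with logarithms linearly independent modulo constants. Choose them so close to uniform that $P(\mathbf q)$ is positive, as Consistency and Continuity allow. For arbitrary $\mathbf p$, let $v=P(\mathbf p)\otimes P(\mathbf q)$ and $N=N_{\mathbf p\otimes\mathbf q}$. Then $v=v^N$.

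Suppose that $W_N(v)$ has no positive point. Separating $v+N^\perp$ from the open positive orthant gives a nonzero $f\in N$ with $f\ge0$ and $\langle f,v\rangle=0$. Write $f=c+\sum_ib_i(\log p_i+\log q_i)$. It vanishes on the support of $v$, which contains a row $\{x\}\times Y$. Independence of the $\log q_i$ forces all $b_i=0$, and then $f=0$, a contradiction.

By Lemma 3.1, $v$ is therefore positive and $\log v=\sum_ia_i(\log p_i+\log q_i)$ for some numbers $a_i$. Thus
$$\log P(\mathbf p)=\sum_ia_i\log p_i,\qquad \log P(\mathbf q)=\sum_ia_i\log q_i.$$
The second equation determines the $a_i$, so they depend on neither $\mathbf p$ nor $X$.

Now take $p_i$ to be a fixed nonuniform point and all the other points uniform. Collecting equal terms shows that $a_i=\alpha(\lambda_i)$ for one continuous function $\alpha$ on $(0,1)$, independent of $n$. Taking all the points equal and nonuniform gives $\sum_i\alpha(\lambda_i)=1$. Comparing the weights $(s,t,1-s-t)$ and $(s+t,1-s-t)$ gives $\alpha(s+t)=\alpha(s)+\alpha(t)$. Hence $\alpha(t)=t$, and (8) follows.

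**Step 2: every agent exerts an additive pull.** Let $v$ be positive, and let $N$ be a subject containing $N(W)$ and $\log v$. We claim that
$$v\in\Delta([W]+c[p])$$
for some $c>0$ and some positive $p$ with $\log p\in N$.

For $\eta\in\overline N$, let $p_\eta$ be the positive point with logarithm $\eta$. For $0\le t<1$, put
$$s_t(\eta)=S\big(t[W]+(1-t)[p_\eta]\big).$$
Obstinacy and Subject, applied to $t[W]+(1-t)[W_N(p_\eta)]$, show that $s_t(\eta)=s_t(\eta)^N$. Let $B$ be a closed ball of radius one in $\overline N$ centred at $\log v$. By Continuity and Consistency, $s_t(\eta)\to p_\eta$ uniformly on $B$ as $t\to0$. So, for small $t>0$, the point $s_t(\eta)$ is positive, its logarithm lies in $\overline N$, and
$$\eta\mapsto\log v+\eta-\log s_t(\eta)$$
maps $B$ continuously into itself. Brouwer's theorem gives a fixed point. There $s_t(\eta)=v$, which proves the claim.

For each $W$ and positive $v$, choose such a pair $(c,p)$ for $N=\mathbb R^X$, and define
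$$g(W,v)=c\log(v/p).$$
Given $\mu=\sum_i\lambda_i[W_i]$, let $(c_i,p_i)$ be the chosen pairs and put $\pi=\sum_i\lambda_ic_i[p_i]$. Agreement gives $v\in\Delta(\mu+\pi)$. By Disagreement, $v\in\Delta(\mu)$ if and only if $v\in\Delta(\pi)$. So (8) yields
$$v\in\Delta(\mu)\iff\sum_i\lambda_i\,g(W_i,v)=0. \tag{9}$$

By (8) we also have $g(\{q\},v)=\log(q/v)$. Applying (9) to $[W]+c[p]$ now shows that every pair with $v\in\Delta([W]+c[p])$ gives the same value of $g(W,v)$. The claim, with the smallest permitted $N$, therefore implies
$$g(W,v)\in\overline{N(W)}+\mathbb R\log v. \tag{10}$$

**Step 3: an agent pulls only within its own subject.** We first show that, for positive $v$ on $X$ and $v'$ on $Y$,
$$g(K\wedge L,\ v\otimes v')=g(K,v)+g(L,v'). \tag{11}$$
Choose positive $p,p'$ with $\log(v/p)=g(K,v)$ and $\log(v'/p')=g(L,v')$. By (9), $S([K]+[p])=v$ and $S([L]+[p'])=v'$. By (7),
$$S\big([K\wedge L]+[\{p\}\wedge\{p'\}]\big)=v\otimes v'.$$
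The subject of the second member contains that of the first. Obstinacy lets us replace the second member by $\{p\otimes p'\}$, and then (9) gives (11).

Take $L=\mathbb D(Y)$ and $v'$ nonuniform. Then $g(L,v')=0$ by Consistency and (9), and $N(K\wedge L)=N(K)$. By (10) and (11),
$$g(K,v)=f+a(\log v+\log v')$$
for some $f\in\overline{N(K)}$ and $a\in\mathbb R$. Only $\log v'$ depends on $y$, so $a=0$. Thus
$$g(K,v)\in\overline{N(K)}. \tag{12}$$

**Step 4: the pull equals $\theta(W,v)$.** Fix a subject $N$ and a positive $v$. By Lemma 3.1, $W\mapsto\theta(W,v)$ is a bijection from the knowledge bases with subject $N$ onto $\overline N$. By (12), we may define $T_{N,v}:\overline N\to\overline N$ by
$$T_{N,v}\,\theta(W,v)=g(W,v).$$

If all members of $\mu$ have subject $N$, then Obstinacy and (8) show that $S(\mu)$ is the normalised weighted geometric mean of the points $\mathrm{ME}(W_i)$. By Subject, $v\in\Delta(\mu)$ exactly when $v^N=S(\mu)$. Comparing with (9), we obtain
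$$\sum_i\lambda_i\theta_i=0\iff\sum_i\lambda_iT_{N,v}\theta_i=0$$
for all $\theta_i\in\overline N$ and $\lambda_i>0$. Relations with one and two terms show that $T_{N,v}$ is homogeneous and vanishes only at zero. Relations with three terms show that it is additive. Hence $T_{N,v}$ is a linear bijection.

*If $v=v^N$, then $T_{N,v}$ is the identity.* Given $W$ with subject $N$, choose $W'$ with the same subject and $\theta(W',v)=-\theta(W,v)$. Then $S([W]+[W'])=v$, and Obstinacy gives $S([W]+[\mathrm{ME}(W')])=v$. Therefore
$$g(W,v)=\log\big(v/\mathrm{ME}(W')\big)=\theta(W,v).$$

*For every positive $v$, the map $T_{N,v}$ is scalar.* Let $0\ne f\in\overline N$, and let $M\subseteq N$ be the subject with $\overline M=\mathbb Rf$. Since $T_{N,v}$ and $T_{M,v}$ are onto, there are $W$ with subject $N$ and $W'$ with subject $M$ such that $g(W,v)=f=-g(W',v)$. By (9), $v\in\Delta([W]+[W'])$. By Subject, $v^N$ lies in the same set. The previous paragraph, (9) and (12) now give
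$$T_{N,v}^{-1}f=\theta(W,v)=\theta(W,v^N)=g(W,v^N)=-g(W',v^N)\in\mathbb Rf.$$
Every nonzero vector is thus an eigenvector, so $T_{N,v}$ is scalar.

*The scalar is one.* Let $u$ be uniform and $q$ positive and nonuniform on a two-point set $Y$. By Lemma 3.2 and (11),
$$\theta(W\wedge\{q\},\,v\otimes u)=\theta(W,v)+\log q,\qquad g(W\wedge\{q\},\,v\otimes u)=g(W,v)+\log q.$$
By the previous paragraph, applied on $X\times Y$, the second vector is a multiple of the first. Their dependence on $y$ forces the factor to be one. Hence $g(W,v)=\theta(W,v)$.

**Step 5: conclusion.** By (6), (9) and Step 4, the sets $\Delta(\mu)$ and $\Theta^{\mathrm C}(\mu)$ have the same positive points, for every $\mu$.

Let $u$ be uniform on $X$, and let $v_\varepsilon\in\Theta^{\mathrm C}(\mu+\varepsilon[u])$ for $\varepsilon>0$. Moving a boundary point a small fraction $s$ of the way to $u$ increases the convex function $\Phi_\mu$ by at most $O(s)$. It decreases $\mathrm{KL}(\cdot\|u)$ by an amount of order $s\log(1/s)$. So $v_\varepsilon$ is positive, and hence $v_\varepsilon\in\Delta(\mu+\varepsilon[u])$.

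Both operators satisfy Continuity, so any limit point of $v_\varepsilon$ as $\varepsilon\to0$ lies in $\Delta(\mu)\cap\Theta^{\mathrm C}(\mu)$. Both sets are $N(\mu)$-fibres, so they are equal. □

**Remark 5.1.** Replace $\rho_W$ in (3) by $\rho_W+\rho_W^2$. The arguments above still verify all the principles of Theorem 1.2 except Irrelevant Information. The resulting operator differs from $\Theta^{\mathrm C}$: for $p\ne q$, the geometric pool $v$ of $[p]+t[q]$ is stationary only if $\mathrm{KL}(v\|p)=\mathrm{KL}(v\|q)$, which fails for small $t$.

Alternatively, replace $\rho_W(v)$ by
$$\sup_{\theta\in N(W)}\big\{\langle\theta,v-w\rangle-\operatorname{Var}_u\theta\big\},$$
where $w\in W$ is arbitrary and $u$ is uniform. This is a positive definite quadratic form in the deviations from the reported values, and it is additive on $K\wedge L$. The resulting operator satisfies all the principles of Theorem 1.2 except Obstinacy, and it pools singletons arithmetically. So uniqueness fails if either principle is omitted.

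## 6. PROOF OF THEOREM 1.3

**Part 1.** Fix distinct positive $p,q\in\mathbb D(X)$. For $t>0$, let $M_t$ be the nonempty compact set of minimisers of
$$\varphi_t(z)=D(p\|z)+tD(q\|z).$$
On $X\times X$, consider the college
$$\mu=\big[\{p\}\wedge\{p\}\big]+t\big[\{q\}\wedge\mathbb D(X)\big]+t\big[\mathbb D(X)\wedge\{q\}\big].$$
Let $v$ have marginals $v_1,v_2$. By monotonicity under the two projections, the objective in (1) at $v$ is at least
$$\tfrac12D(p\|v_1)+\tfrac12D(p\|v_2)+tD(q\|v_1)+tD(q\|v_2)=\tfrac12\varphi_{2t}(v_1)+\tfrac12\varphi_{2t}(v_2). \tag{13}$$

For $z\in M_{2t}$, place copies of $z$, $p$ and $q$ on the diagonal of $X\times X$. The copy of $p$ lies in the first knowledge base, and the copy of $q$ lies in the other two. By monotonicity under the diagonal embedding, the objective at the copy of $z$ is at most $\varphi_{2t}(z)$. By (13), that copy belongs to $\Theta^D(\mu)$.

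The college on the first coordinate is $[p]+t[q]+t[\mathbb D(X)]$, whose merged set is $M_t$. Irrelevant Information would therefore give $M_{2t}\subseteq M_t$ for all $t>0$. By compactness, some $z$ would lie in $M_{2^k}$ for every $k\in\mathbb Z$. Comparing $z$ with $q$ and with $p$ gives
$$D(q\|z)\le2^{-k}D(p\|q),\qquad D(p\|z)\le2^kD(q\|p)\qquad(k\in\mathbb Z).$$
Hence $q=z=p$, a contradiction.

**Part 2.** Let $X=Y=\{0,1\}$, $p_\varepsilon=(1-\varepsilon,\varepsilon)$ and $q_\varepsilon=(\varepsilon,1-\varepsilon)$. Consider the college
$$\big[\{p_\varepsilon\}\wedge\{p_\varepsilon\}\big]+\big[\mathbb D(X)\wedge\{q_\varepsilon\}\big].$$
Since $\Theta^{D_r}$ satisfies Consistency, Irrelevant Information would require every merged point to have $X$-marginal $p_\varepsilon$.

As $\varepsilon\to0$, the two sets converge in the Hausdorff metric to the point mass at $(0,0)$ and to $\mathbb D(X\times\{1\})$. The function $D_r$ is continuous on the closed simplex, so limit points of optimal triples $(w_1,w_2,v)$ are optimal for the limiting sets. With $\bar w=(w_1+w_2)/2$, the limiting objective is
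$$D_r(w_1\|v)+D_r(w_2\|v)=(1-2^{1-r})\Big(1+\sum_xw_2(x,1)^r\Big)+2D_r(\bar w\|v).$$
It is minimal only when $w_2$ is uniform on $X\times\{1\}$ and $v=\bar w$. The merged $X$-marginals therefore tend to $(\frac34,\frac14)$, whereas $p_\varepsilon\to(1,0)$. So Irrelevant Information fails for small $\varepsilon$.

**Part 3.** Let $e_0,e_1$ be the point masses on $X=Y=\{0,1\}$, and consider
$$\mu=\big[\{e_0\}\wedge\{e_0\}\big]+\big[\mathbb D(X)\wedge\{e_1\}\big].$$
By Consistency and Irrelevant Information, every $v\in\Delta(\mu)$ has $v_X=e_0$, so $v(1,1)=0$. Exchanging the outcomes $(0,1)$ and $(1,1)$ preserves $\mu$. By Renaming, every $v\in\Delta(\mu)$ also has $v(0,1)=0$, and hence $v_Y=e_0$.

Irrelevant Information now gives $\Delta([e_0]+[e_1])=\{e_0\}$. This contradicts Renaming, because exchanging the two points of $Y$ preserves that college. □

## REFERENCES

[1] J. Abernethy, S. Kutty, S. Lahaie, and R. Sami: Information aggregation in exponential family markets. In: Proc. ACM Conference on Economics and Computation, 2014. arXiv:1402.5458

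[2] M. Adamčík: Collective Reasoning under Uncertainty and Inconsistency. PhD Thesis, University of Manchester, 2014.

[3] M. Adamčík: A logician's approach to meta-analysis with unexplained heterogeneity. J. Biomed. Inform. *71* (2017), 110–129.

[4] M. Adamčík: A note on how Rényi entropy can create a spectrum of probabilistic merging operators. Kybernetika *55* (2019), 605–617.

[5] M. Adamčík and G. M. Wilmers: The irrelevant information principle for collective probabilistic reasoning. Kybernetika *50* (2014), 175–188.

[6] M. Adamčík and G. M. Wilmers: Probabilistic merging operators. Logique Analyse *228* (2014), 563–590.

[7] O. Barndorff-Nielsen: Information and Exponential Families in Statistical Theory. Wiley, Chichester 1978.

[8] I. Csiszár: Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. Ann. Statist. *19* (1991), 2032–2066.

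[9] T. van Erven and P. Harremoës: Rényi divergence and Kullback–Leibler divergence. IEEE Trans. Inform. Theory *60* (2014), 3797–3820.

[10] R. Hess and L. Levine: How to quantify the coherence of a set of beliefs. Preprint, 2024. arXiv:2412.02777

[11] S. Konieczny and R. Pino Pérez: On the logic of merging. In: Proc. KR'98, 1998, pp. 488–498.

[12] C. Kroer, M. Dudík, S. Lahaie, and S. Balakrishnan: Arbitrage-free combinatorial market making via integer programming. In: Proc. ACM Conference on Economics and Computation, 2016. arXiv:1606.02825

[13] D. Osherson and M. Vardi: Aggregating disparate estimates of chance. Games Econom. Behavior *56* (2006), 148–173.

[14] J. B. Paris and A. Vencovská: A note on the inevitability of maximum entropy. Int. J. Approx. Reason. *4* (1990), 183–224.

[15] R. Pettigrew: Aggregating incoherent agents who disagree. Synthese *196* (2019), 2737–2776.

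[16] R. T. Rockafellar: Convex Analysis. Princeton University Press, Princeton 1970.

[17] J. E. Shore and R. W. Johnson: Axiomatic derivation of the principle of maximum entropy and the principle of minimum cross-entropy. IEEE Trans. Inform. Theory *26* (1980), 26–37.

[18] G. M. Wilmers: A foundational approach to generalising the maximum entropy inference process to the multi-agent context. Entropy *17* (2015), 594–645.

[19] H. P. Young: Social choice scoring functions. SIAM J. Appl. Math. *28* (1975), 824–838.
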